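# A covariate costs less than one and a half observations: second-order theory for residual ranks in the Gaussian copula model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Gaussian copula errors are observed through a linear regression, the normal scores correlation of the residuals is known to agree to first order with the oracle computed from the errors. We ask how many observations the regression costs. The cost is measured by the second moment of the limit law of $n$ times the distance to the oracle, in units of the same quantity for deleting one observation. We assume fixed dimensions, a nonsingular copula correlation matrix, margins with finite Fisher information for location, and independent covariates with finite variance. We find the limit law, prove a local asymptotic minimax bound for all statistics, and attain this bound without knowledge of the margins. For each entry of the correlation matrix, the optimal cost per covariate lies strictly between $0$ and $3/2$. Both constants are sharp, and normal margins give exactly $1$. Fitting the regressions one response at a time can make the cost arbitrarily large.

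*MSC 2020 subject classifications:* Primary 62G20; secondary 62H20, 62J05.

*Keywords:* degrees of freedom, Gaussian copula, local asymptotic minimax bound, normal scores, residual rank.

## 1. Introduction

### 1.1. Background

Consider the regression model

$$\mathbf Y=\mathbf B^\top\mathbf X+\mathbf E,\qquad \mathbf Y\in\mathbb R^p,\quad \mathbf X\in\mathbb R^q, \tag{1.1}$$

where $\mathbf E$ is independent of $\mathbf X$ and has a Gaussian copula with correlation matrix $\mathbf R$ and unknown margins. If the errors were observed, their normal scores rank correlation matrix $\mathbf R_n$ would be semiparametrically efficient for an unrestricted $\mathbf R$ [9, 12]. We call $\mathbf R_n$ the oracle.

Zhao, Gijbels and Van Keilegom [16] studied its counterpart $\widehat{\mathbf R}_n$, computed from the residuals of an estimator $\widehat{\mathbf B}$. They gave conditions under which the two are asymptotically equivalent. For a $\sqrt n$-consistent $\widehat{\mathbf B}$, their bound on $\widehat{\mathbf R}_n-\mathbf R_n$ is at best $O_p(n^{-3/4}\log^{3/2}n)$. First-order theory thus assigns no cost to the covariates and has no preference among $\sqrt n$-consistent regression methods.

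For normal errors and Pearson's correlation there is an exact answer. Fisher [4] showed that adjusting for $q$ covariates by least squares has the same effect as deleting $q$ observations.

### 1.2. Research objective: the cost of a covariate

What becomes of Fisher's rule for residual ranks with unknown margins?

Fix an off-diagonal entry $\rho$ of $\mathbf R$, and let $r_n$ be its oracle estimator. Deleting $m$ observations changes $nr_n$ by a variable whose limit law has second moment $m(1-\rho^2)^2$ (Proposition 3.4). Accordingly, if $n(t_n-r_n)$ converges in law to $W$ for a statistic $t_n$, we call

$$\frac{\mathbb EW^2}{q(1-\rho^2)^2} \tag{1.2}$$

the *cost per covariate* of $t_n$. Under Assumptions 2.1 and 2.2 below, we prove the following.

1. For every $\sqrt n$-consistent $\widehat{\mathbf B}$, the difference $\widehat{\mathbf R}_n-\mathbf R_n$ is $O_p(n^{-1})$ and has an explicit quadratic expansion (Theorem 3.2).
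2. An explicit constant $c$, depending only on $\mathbf R$ and the margins, is the smallest possible cost in the local asymptotic minimax sense (Theorem 4.1). It is attained without knowing $\mathbf R$ or the margins (Theorem 4.2).
3. Always $0<c<3/2$, and neither constant can be improved. Normal margins give $c=1$ (Theorem 5.1).
4. Equation-by-equation regression obeys no such bound. For margins of different shapes, its cost grows at least like $(1-\rho^2)^{-2}$ as $\rho\uparrow1$ (Proposition 5.2).

The cost (1.2) concerns the distance to the oracle, which is the quantity studied in [16]. It is modelled on the deficiency of Hodges and Lehmann [6], but we do not claim an expansion of the mean squared error about $\rho$.

### 1.3. Relation to existing studies

First-order equivalence of residual-based and oracle copula procedures is established in [2, 10, 11, 16, 17]. For Spearman's rho, [16] obtains the order $n^{-1}$ by a U-process argument, and notes that its bound for normal scores is weaker. We are not aware of a limit law or a lower bound at the scale $n^{-1}$ in this literature.

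Our assumptions are implied by Assumption 4.1 of [16], under which the information bound is derived there. We do not need its integral condition (4.6), its Lipschitz and tail conditions on the densities, or more than two moments of $\mathbf X$. On the other hand, Theorem 3.4 of [16] allows slower estimators of $\mathbf B$ and does not assume finite Fisher information.

The preprint [18] compares normal scores with the latent Gaussian data, without covariates, at the rate $(\log p+\log\log n)/n$. Like that work, we compare whole columns of scores. Second-order costs of regression adjustment in causal inference are studied in [8]. Our lower bound uses Le Cam's method, and our estimator of $\mathbf B$ combines Bickel's adaptive one-step method [1] with score matching [3, 7].

### 1.4. Organization of the paper

Section 2 describes the model. Section 3 gives the second-order expansion, and Section 4 the lower bound and a matching estimator. Section 5 bounds the cost, and Section 6 concludes. The longer proofs are in the Appendix.

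### 1.5. Notations

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $F^\leftarrow$ for a quantile function, and $\bar u=\min(u,1-u)$. The norm $\|\cdot\|$ is Euclidean, $\circ$ is the entrywise product of matrices, and $\rightsquigarrow$ is convergence in law. Constants implicit in $\lesssim$ do not depend on $n$.

## 2. Model setup and rank-based estimation

### 2.1. Formal model setup

We observe $n$ independent copies of $(\mathbf Y,\mathbf X)$ from (1.1), with $p\ge2$ and $q\ge1$ fixed. Let $F_k$ be the distribution function of $E_k$, and put $Z_k=\Phi^{-1}(F_k(E_k))$. The next two assumptions hold throughout.

**Assumption 2.1.** *$\mathbf Z\sim\mathcal N_p(\mathbf 0,\mathbf R)$, and $\mathbf S=\mathbf R^{-1}$ exists. The covariate $\mathbf X$ is independent of $\mathbf E$ and has a finite, nonsingular covariance matrix $\boldsymbol\Sigma$.*

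**Assumption 2.2.** *Each $F_k$ has a density $f_k$ that is absolutely continuous on $\mathbb R$, with $I(f_k)=\int f_k'^2/f_k<\infty$.*

All entries of $\mathbf R$ are treated alike, so we consider $\rho=(\mathbf R)_{12}$. We put $\varepsilon=1-\rho^2$ and $\mathbf x=\boldsymbol\Sigma^{-1/2}(\mathbf X-\mathbb E\mathbf X)$.

### 2.2. Oracle and residual-based estimators

For a $q\times p$ matrix $\mathbf b$ with columns $\mathbf b_k$, let $R_{ik}(\mathbf b_k)$ be the rank of

$$Y_{ik}-\mathbf B_k^\top\mathbf X_i-n^{-1/2}\mathbf b_k^\top\mathbf x_i$$

among these $n$ values. Ties are broken by the index $i$. Let $\mathbf z_k(\mathbf b_k)\in\mathbb R^n$ have entries $\Phi^{-1}\{R_{ik}(\mathbf b_k)/(n+1)\}$, and define

$$r_n(\mathbf b)=\frac{\phi_n}{n}\langle\mathbf z_1(\mathbf b_1),\mathbf z_2(\mathbf b_2)\rangle,\qquad \phi_n^{-1}=\frac1n\sum_{i=1}^n\Phi^{-1}\Big(\frac i{n+1}\Big)^2 .$$

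As noted in [16], $\phi_n=1+O(n^{-1}\log n)$. The oracle is $r_n=r_n(\mathbf 0)$. Since ranks ignore a common shift, the estimator based on the residuals of $\widehat{\mathbf B}$ is

$$\widehat r_n=r_n(\mathbf D_n),\qquad \mathbf D_n=\sqrt n\,\boldsymbol\Sigma^{1/2}(\widehat{\mathbf B}-\mathbf B).$$

### 2.3. Quantities determined by the margins

The margins enter through the functions

$$h_k(z)=f_k\{F_k^\leftarrow(\Phi(z))\}/\varphi(z).$$

A small shift $s$ of $E_k$ moves $Z_k$ by about $s\,h_k(Z_k)$. For a normal margin, $h_k$ is constant. Writing $h_k$ for $h_k(Z_k)$, define

$$M_{kl}=\mathbb E\,h_kh_l,\qquad N_{kl}=\mathbb E\,h_k'h_l',\qquad \ell_k=h_k\,(\mathbf S\mathbf Z)_k-h_k',$$

$$\mathbf g=\big(h_1(Z_2-\rho Z_1),\ h_2(Z_1-\rho Z_2),\ 0,\dots,0\big)^\top .$$

Here $h_1$ and $h_2$ multiply the expressions in parentheses. Let $\mathbf H$ and $\boldsymbol\Gamma$ be the $p\times p$ matrices that vanish outside the upper left blocks

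$$\mathbf H_0=\begin{pmatrix}-\rho M_{11}&M_{12}\\M_{12}&-\rho M_{22}\end{pmatrix},\qquad
\boldsymbol\Gamma_0=\varepsilon\begin{pmatrix}M_{11}&\varepsilon N_{12}-\rho M_{12}\\ \varepsilon N_{12}-\rho M_{12}&M_{22}\end{pmatrix}.$$

**Lemma 2.1.**

*(i) Each $h_k$ is locally absolutely continuous and positive almost everywhere. Moreover $M_{kk}+N_{kk}=I(f_k)$ and $\mathbb EZ_k^2h_k^2<\infty$.*

*(ii) The density $f_{\mathbf E}$ of $\mathbf E$ satisfies $\sqrt{f_{\mathbf E}}\in H^1(\mathbb R^p)$, with gradient $-\frac12\boldsymbol\ell\sqrt{f_{\mathbf E}}$.*

*(iii) $\mathbb E\boldsymbol\ell=\mathbb E\mathbf g=\mathbf 0$, $\mathbb E\mathbf g\mathbf g^\top=\boldsymbol\Gamma$ and $\mathbb E\mathbf g\boldsymbol\ell^\top=\mathbf H$. The matrix*

$$\mathbf J:=\mathbb E\boldsymbol\ell\boldsymbol\ell^\top=\mathbf S\circ\mathbf M+\operatorname{diag}(N_{11},\dots,N_{pp})$$

*is positive definite.*

*Proof.* See Section A.1. □

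We also use the $q\times p$ matrices

$$\mathbf G_n=n^{-1/2}\sum_i\mathbf x_i\mathbf g_i^\top,\qquad \mathbf L_n=n^{-1/2}\sum_i\mathbf x_i\boldsymbol\ell_i^\top.$$

They have a joint Gaussian limit $(\mathbf G,\mathbf L)$ with independent rows. By Lemma 2.1, $\mathbf G^\perp=\mathbf G-\mathbf L\mathbf J^{-1}\mathbf H$ is independent of $\mathbf L$, and its rows have covariance $\boldsymbol\Gamma-\mathbf H\mathbf J^{-1}\mathbf H$.

## 3. Second-order asymptotics of the residual-based estimator

### 3.1. Results on the residual ranks

This subsection concerns one coordinate, so we drop the index $k$. For $\mathbf b\in\mathbb R^q$ and a fixed $K<\infty$, put

$$e_i=z_i(\mathbf 0)-Z_i,\qquad \xi_i(\mathbf b)=z_i(\mathbf b)-z_i(\mathbf 0)+n^{-1/2}h(Z_i)\,\mathbf b^\top\mathbf x_i,\qquad \xi_i^*=\sup_{\|\mathbf b\|\le K}|\xi_i(\mathbf b)|.$$

**Proposition 3.1.**

*(i) $\sum_i(1+Z_i^2)\,\xi_i^{*2}=o_p(1)$.*

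*(ii) $\sum_ie_i^2/(1+Z_i^2)=O_p(1)$.*

*(iii) If $\mathbf W\sim\mathcal N_n(\mathbf 0,\mathbf I)$ is independent of $(E_i,\mathbf x_i)_{i\le n}$, then $\sup_{\|\mathbf b\|\le K}|\langle\boldsymbol\xi(\mathbf b),\mathbf W\rangle|=o_p(1)$.*

*Proof.* See Section A.2. □

The weights in (i) and (ii) are reciprocal, which is what lets us reach the scale $n^{-1}$. The weight in (i) comes from finite Fisher information through Hardy's inequality.

### 3.2. Normal scores rank correlation estimator

**Theorem 3.2.** *For every $K<\infty$, uniformly in $\|\mathbf b\|\le K$,*

$$n\{r_n(\mathbf b)-r_n\}=Q_n(\mathbf b)+o_p(1),\qquad Q_n(\mathbf b)=-\operatorname{tr}(\mathbf G_n^\top\mathbf b)+\tfrac12\operatorname{tr}(\mathbf b\mathbf H\mathbf b^\top). \tag{3.1}$$

*In particular, $n(\widehat r_n-r_n)=Q_n(\mathbf D_n)+o_p(1)$ for every $\sqrt n$-consistent $\widehat{\mathbf B}$.*

*Proof.* Write $\mathbf z_k=\mathbf z_k(\mathbf 0)$ and

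$$\mathbf w_k=\mathbf z_k(\mathbf b_k)-\mathbf z_k=\mathbf d_k+\boldsymbol\xi_k,\qquad d_{ik}=-n^{-1/2}h_k(Z_{ik})\mathbf b_k^\top\mathbf x_i.$$

The vector $\mathbf z_k+\mathbf w_k$ is a permutation of $\mathbf z_k$, so $\langle\mathbf w_k,\mathbf z_k\rangle=-\|\mathbf w_k\|^2/2$. This gives the exact identity

$$\frac n{\phi_n}\{r_n(\mathbf b)-r_n\}=\langle\mathbf w_1,\mathbf z_2-\rho\mathbf z_1\rangle+\langle\mathbf w_2,\mathbf z_1-\rho\mathbf z_2\rangle+\langle\mathbf w_1,\mathbf w_2\rangle-\frac\rho2\big(\|\mathbf w_1\|^2+\|\mathbf w_2\|^2\big).$$

All estimates below are uniform in $\|\mathbf b\|\le K$. Proposition 3.1(i) and the law of large numbers give

$$\langle\mathbf w_k,\mathbf w_l\rangle=M_{kl}\,\mathbf b_k^\top\mathbf b_l+o_p(1). \tag{3.2}$$

This accounts for the quadratic part of $Q_n$.

For the first inner product, write $\mathbf z_2-\rho\mathbf z_1=\mathbf W+\mathbf e_2-\rho\mathbf e_1$, where $W_i=Z_{i2}-\rho Z_{i1}$. The vector $\mathbf W$ is $\mathcal N_n(\mathbf 0,\varepsilon\mathbf I)$ and is independent of $\mathcal F=\sigma\{(E_{i1},\mathbf x_i):i\le n\}$. The term $\langle\mathbf d_1,\mathbf W\rangle$ is the first column's contribution to $-\operatorname{tr}(\mathbf G_n^\top\mathbf b)$. Proposition 3.1(iii) gives $\langle\boldsymbol\xi_1,\mathbf W\rangle=o_p(1)$.

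It remains to show that $\langle\mathbf w_1,\mathbf e_l\rangle=o_p(1)$ for $l=1,2$. Since $\mathbb E(1+Z_{il}^2\mid\mathcal F)\le2(1+Z_{i1}^2)$, Proposition 3.1(i) and the conditional Markov inequality give $\sum_i(1+Z_{il}^2)\xi_{i1}^{*2}=o_p(1)$. By Cauchy–Schwarz and Proposition 3.1(ii), $\langle\boldsymbol\xi_1,\mathbf e_l\rangle=o_p(1)$.

Next, given all the errors, $n^{-1/2}\sum_i\mathbf x_ih_1(Z_{i1})e_{il}$ has second moment at most

$$q\,\max_i\frac{h_1(Z_{i1})^2(1+Z_{il}^2)}n\ \sum_i\frac{e_{il}^2}{1+Z_{il}^2}.$$

This is $o_p(1)$, because $h_1^2(1+Z_l^2)$ is integrable. Hence $\langle\mathbf d_1,\mathbf e_l\rangle=o_p(1)$. The second inner product in the identity is handled symmetrically. □

The central limit theorem now gives the limit law.

**Corollary 3.3.** *Suppose $\mathbf D_n=n^{-1/2}\sum_i\mathbf x_i\boldsymbol\kappa(\mathbf Z_i)^\top+o_p(1)$, where $\boldsymbol\kappa$ is centred and square integrable. Then $n(\widehat r_n-r_n)$ converges in law to the sum of $q$ independent copies of*

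$$-\boldsymbol\gamma^\top\boldsymbol\delta+\tfrac12\boldsymbol\delta^\top\mathbf H\boldsymbol\delta, \tag{3.3}$$

*where $(\boldsymbol\gamma,\boldsymbol\delta)$ is centred Gaussian with the covariance of $(\mathbf g,\boldsymbol\kappa)$.*

### 3.3. The effect of deleting observations

Let $\psi(\mathbf z)=z_1z_2-\frac\rho2(z_1^2+z_2^2)$. Then $\mathbb E\psi(\mathbf Z)=0$ and $\mathbb E\psi(\mathbf Z)^2=\varepsilon^2$.

**Proposition 3.4.** *For fixed $m$, $\ n(r_{n-m}-r_n)\rightsquigarrow-\sum_{i=1}^m\psi(\mathbf Z_i)$.*

*Proof.* See Section A.3. □

For standard normal margins and least squares with an intercept, $\boldsymbol\kappa=\mathbf Z$ and $\mathbf g=\mathbf H\mathbf Z$. Then (3.3) equals $-\psi(\boldsymbol\delta)$. Adjusting for $q$ covariates therefore has the same limit law as deleting $q$ observations, which is Fisher's rule for ranks.

## 4. Optimal approximation of the oracle

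### 4.1. Lower bound

Define

$$c=\frac1{\varepsilon^2}\Big[\operatorname{tr}(\boldsymbol\Gamma\mathbf J^{-1})-\tfrac12\operatorname{tr}\{(\mathbf H\mathbf J^{-1})^2\}\Big]. \tag{4.1}$$

Let $\mathrm P_{n,\mathbf b}$ be the law of the sample when $\mathbf Y=\mathbf B^\top\mathbf X+n^{-1/2}\mathbf b^\top\mathbf x+\mathbf E$. This is model (1.1) with a perturbed coefficient matrix and with the errors shifted by a constant. The oracle under $\mathrm P_{n,\mathbf b}$ is $r_n(\mathbf b)$.

**Theorem 4.1.** *For every sequence of statistics $t_n$,*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{\|\mathbf b\|\le K}\mathbb E_{n,\mathbf b}\min\big[K,\ n^2\{t_n-r_n(\mathbf b)\}^2\big]\ \ge\ q\,c\,\varepsilon^2. \tag{4.2}$$

*This holds even if $t_n$ may depend on the law $\mathrm P_{n,\mathbf 0}$.*

*Proof.* See Section A.4. □

### 4.2. A matching estimator

We first estimate $\mathbf B$ from all responses jointly. Start from any $\sqrt n$-consistent procedure, and call its full-sample output $\widetilde{\mathbf B}$. The columnwise Wilcoxon R-estimator is such a procedure under our assumptions [5, Chapter 3].

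Fix a sequence $\mathbf s_1,\mathbf s_2,\dots$ in $C_c^\infty(\mathbb R^p;\mathbb R^p)$ that is dense in that space for the supremum norm. Let $\mathcal S_n$ consist of those $\mathbf s_j$ with $j\le\log n$ whose $C^2$ norm is at most $\log n$.

1. Apply the initial procedure to the first $n_0=\lfloor\sqrt n\rfloor$ observations. Let $\widehat{\mathbf s}\in\mathcal S_n$ minimize the average of $\|\mathbf s\|^2-2\operatorname{div}\mathbf s$ over the resulting $n_0$ residuals.

2. Let $\operatorname{ave}$ denote the average over $i>n_0$. Put $\widetilde{\mathbf E}_i=\mathbf Y_i-\widetilde{\mathbf B}^\top\mathbf X_i$, and let $\mathbf X_i^\circ$ be $\mathbf X_i1\{\|\mathbf X_i\|\le\log n\}$ minus its average over $i>n_0$. With $\widehat{\boldsymbol\Sigma}$ the sample covariance of the covariates, set
$$\widehat{\mathbf J}=\operatorname{ave}\,\widehat{\mathbf s}(\widetilde{\mathbf E}_i)\widehat{\mathbf s}(\widetilde{\mathbf E}_i)^\top,\qquad
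\widehat{\mathbf B}=\widetilde{\mathbf B}+\widehat{\boldsymbol\Sigma}^{-1}\operatorname{ave}\{\mathbf X_i^\circ\,\widehat{\mathbf s}(\widetilde{\mathbf E}_i)^\top\}\,\widehat{\mathbf J}^{-1}.$$

3. Fix $\mathbf v\ne\mathbf 0$ in $\mathbb R^q$. Let $\widehat{\mathbf w}_k$ be the change in the $k$th vector of residual normal scores when $\widehat{\mathbf B}_k$ is replaced by $\widehat{\mathbf B}_k+n^{-1/2}\mathbf v$. Form $\widehat{\mathbf H}$ by substituting $\widehat r_n$ for $\rho$ and $\widehat M_{kl}=\langle\widehat{\mathbf w}_k,\widehat{\mathbf w}_l\rangle/(\mathbf v^\top\widehat{\boldsymbol\Sigma}\mathbf v)$ for $M_{kl}$.

Our estimator is

$$r_n^*=\widehat r_n+\frac q{2n}\operatorname{tr}(\widehat{\mathbf H}\widehat{\mathbf J}^{-1}),$$

where $\widehat r_n$ is based on $\widehat{\mathbf B}$. It may be defined arbitrarily when a step is undefined.

**Theorem 4.2.** *For every bounded sequence $\mathbf b_n$, under $\mathrm P_{n,\mathbf b_n}$,*

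$$n\{r_n^*-r_n(\mathbf b_n)\}\rightsquigarrow-\operatorname{tr}(\mathbf D^\top\mathbf G^\perp)-\tfrac12\{\operatorname{tr}(\mathbf D\mathbf H\mathbf D^\top)-q\operatorname{tr}(\mathbf H\mathbf J^{-1})\},$$

*where $\mathbf D=\mathbf L\mathbf J^{-1}$. The limit has mean zero and variance $qc\varepsilon^2$. Hence $r_n^*$ has cost $c$ per covariate and attains equality in (4.2).*

*Proof.* See Section A.5. □

The same $\widehat{\mathbf B}$ serves for all entries of $\mathbf R$.

## 5. The size of the cost

### 5.1. A universal bound

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2,*

$$0<c<\tfrac32 .$$

*If all margins are normal, then $c=1$. For $p=2$, the infimum of $c$ over $\rho$ and the margins is $0$, and the supremum is $3/2$.*

*Proof.* **Positivity and the normal case.** We have

$$\varepsilon^2c=\operatorname{tr}\{(\boldsymbol\Gamma-\mathbf H\mathbf J^{-1}\mathbf H)\mathbf J^{-1}\}+\tfrac12\operatorname{tr}\{(\mathbf H\mathbf J^{-1})^2\}.$$

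The first term is nonnegative. The second is positive because $M_{12}>0$.

Rescaling the errors leaves $c$ unchanged, so we assume $M_{kk}=1$ for all $k$. For normal margins, $\mathbf J=\mathbf S$ and $\boldsymbol\Gamma=\mathbf H\mathbf R\mathbf H$. The nonzero eigenvalues of $\mathbf H\mathbf R$ are $\pm\varepsilon$, which gives $c=1$.

**Reduction to $p=2$.** Let $\boldsymbol\ell_0$ and $\mathbf J_0$ be the score and the information matrix of $(E_1,E_2)$ alone. Let $\mathbf V$ be the upper left $2\times2$ block of $\mathbf J^{-1}$.

Identity (A.1) gives $\mathbb E\boldsymbol\ell_0\boldsymbol\ell^\top=(\mathbf J_0,\mathbf 0)$. The covariance inequality then yields $\mathbf J_0\succeq\mathbf J_0\mathbf V\mathbf J_0$, so $\mathbf P=\mathbf J_0^{-1}-\mathbf V\succeq0$. Likewise $\boldsymbol\Gamma_0\succeq\mathbf H_0\mathbf J_0^{-1}\mathbf H_0$. The bivariate value of $\varepsilon^2c$ exceeds the $p$-variate value by

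$$\operatorname{tr}\{(\boldsymbol\Gamma_0-\mathbf H_0\mathbf J_0^{-1}\mathbf H_0)\mathbf P\}+\tfrac12\operatorname{tr}\{(\mathbf H_0\mathbf P)^2\}\ge0 .$$

It therefore suffices to treat $p=2$.

**A Poincaré-type inequality.** Put

$$\mu=M_{12}\in(0,1],\quad y=1-\mu^2,\quad s=N_{11}+N_{22},\quad t=\sqrt{N_{11}N_{22}},\quad \omega=\rho N_{12}.$$

We claim that

$$y\le s-2\mu\omega. \tag{5.1}$$

Let $v_k=\operatorname{var}h_k$ and $m=\operatorname{cov}(h_1,h_2)$. Then $(\mu-m)^2=(1-v_1)(1-v_2)$ and $m^2\le v_1v_2$. These two facts give $y\le v_1+v_2-2\mu m$.

Expand $h_k=\sum_{j\ge0}a_{kj}P_j$ in the orthonormal Hermite polynomials, and let

$$\beta_j=a_{1j}^2+a_{2j}^2-2\mu\rho^ja_{1j}a_{2j}\ge0.$$

By Mehler's formula, $v_1+v_2-2\mu m=\sum_{j\ge1}\beta_j$ and $s-2\mu\omega=\sum_{j\ge1}j\beta_j$. This proves (5.1).

**The upper bound.** Lemma 2.1 gives

$$\varepsilon\mathbf J=\begin{pmatrix}1+\varepsilon N_{11}&-\rho\mu\\-\rho\mu&1+\varepsilon N_{22}\end{pmatrix},\qquad
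\mathbf J-\frac{\boldsymbol\Gamma}{\varepsilon^2}=\mathbf N^-:=\begin{pmatrix}N_{11}&-N_{12}\\-N_{12}&N_{22}\end{pmatrix}.$$

With $\mathbf A=\mathbf H(\varepsilon\mathbf J)^{-1}$, it follows that

$$c=2-\operatorname{tr}(\mathbf N^-\mathbf J^{-1})-\tfrac12\operatorname{tr}(\mathbf A^2). \tag{5.2}$$

Let $\Delta=\det(\varepsilon\mathbf J)=\varepsilon+\rho^2y+\varepsilon s+\varepsilon^2t^2$. Direct computation gives

$$\operatorname{tr}(\mathbf N^-\mathbf J^{-1})=\frac{\varepsilon(s+2\varepsilon t^2-2\mu\omega)}\Delta,\qquad
\operatorname{tr}\mathbf A=-\frac{\rho(2y+\varepsilon s)}\Delta,\qquad
\det\mathbf A=\frac{y-\varepsilon}\Delta .$$

Substitute these into (5.2), using $\operatorname{tr}(\mathbf A^2)=(\operatorname{tr}\mathbf A)^2-2\det\mathbf A$ and $(\operatorname{tr}\mathbf A)^2\ge-2\rho\operatorname{tr}\mathbf A-\rho^2$. Collecting terms, and then applying (5.1), we obtain

$$\begin{aligned}\frac{\Delta(3-2c)}\varepsilon&\ge\varepsilon\mu^2-y+(1+\rho^2)s+\varepsilon(2+\varepsilon)t^2-4\mu\omega\\
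&\ge\varepsilon\mu^2+2\varepsilon t^2+\rho^2s-2\mu\omega .\end{aligned}$$

Since $s\ge2t\ge2\mu t$ and $|\omega|\le|\rho|t$,

$$\rho^2s-2\mu\omega\ge-2|\rho|(1-|\rho|)\mu t\ge-\varepsilon\mu t.$$

Therefore $\Delta(3-2c)\ge\varepsilon^2(\mu^2-\mu t+2t^2)>0$.

**Sharpness.** Take lognormal errors $E_k=e^{\sigma Z_k}$, for which $h_k(z)\propto e^{-\sigma z}$. After normalization, $\mu=e^{-\sigma^2(1-\rho)}$ and $\mathbf N=\sigma^2\mathbf M$. All matrices in (5.2) have eigenvectors $(1,\pm1)^\top$, so

$$c=\sum_\pm\Big\{1-\frac{\sigma^2(1\mp\mu)}{J_\pm}-\frac{(\rho\mp\mu)^2}{2\varepsilon^2J_\pm^2}\Big\},\qquad J_\pm=\frac{1\mp\rho\mu}\varepsilon+\sigma^2. \tag{5.3}$$

For fixed $\rho$, this tends to $0$ as $\sigma\to\infty$. For fixed $\sigma$,

$$\lim_{\rho\uparrow1}c=\frac32-\frac12\Big(\frac{1-\sigma^2}{1+3\sigma^2}\Big)^2,$$

which equals $3/2$ at $\sigma=1$. □

Normal margins are least favourable at first order [9]. Theorem 5.1 shows that they neither maximize nor minimize the cost.

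### 5.2. Equation-by-equation regression

The usual practice is to estimate each column of $\mathbf B$ from its own response. In Corollary 3.3 this means $\kappa_k=\kappa_k(Z_k)$.

**Proposition 5.2.** *Let $p=2$. Fix the margins and nonzero, centred, square integrable influence functions $\kappa_1(Z_1)$ and $\kappa_2(Z_2)$. Suppose $h_1$ and $h_2$ are not proportional. Then the variance of (3.3) has a positive limit as $\rho\uparrow1$. Hence the cost is at least of order $(1-\rho^2)^{-2}$, even after the bias is removed.*

*Proof.* As $\rho\uparrow1$, we have $\mathbb E\|\mathbf g\|^2=\varepsilon(M_{11}+M_{22})\to0$. Thus $\boldsymbol\gamma^\top\boldsymbol\delta\to0$ in $L^2$.

The matrix $\operatorname{cov}(\boldsymbol\kappa)$ converges to some $\mathbf V_*\ne\mathbf 0$. The matrix $\mathbf H$ converges to a limit $\mathbf H_*$, which is negative definite by strictness in the Cauchy–Schwarz inequality. The variance of (3.3) therefore tends to $\frac12\operatorname{tr}\{(\mathbf H_*\mathbf V_*)^2\}>0$. □

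For densities that are positive on an interval and zero elsewhere, the condition says that the two margins differ by more than location and scale.

### 5.3. Numerical values

The cost can also be large when the margins are equal. Take standard normal margins and least absolute deviation (LAD) regression with an intercept, so that $\kappa_k=\sqrt{\pi/2}\,\operatorname{sgn}Z_k$.

Here $\boldsymbol\delta=\mathbf Z'+\boldsymbol\delta'$ and $\boldsymbol\gamma=\mathbf H\mathbf Z'$, where $\mathbf Z'\sim\mathcal N(\mathbf 0,\mathbf R)$ is independent of $\boldsymbol\delta'$. Thus (3.3) equals $-\psi(\mathbf Z')+\psi(\boldsymbol\delta')$. Its variance divided by $\varepsilon^2$ is

$$1+\frac12\sum_\pm\Big(\frac{\pi/2\pm\arcsin\rho}{1\pm\rho}-1\Big)^2 .$$

The table evaluates this formula and (5.3) for $p=2$.

| Cost per covariate | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|---|
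| Normal margins, optimal | 1 | 1 | 1 | 1 |
| Standard lognormal margins, optimal | 0.97 | 1.06 | 1.37 | 1.49 |
| Normal margins, LAD, bias removed | 1.33 | 1.68 | 7.25 | 87.6 |

## 6. Conclusion

Under finite Fisher information, Fisher's degrees-of-freedom rule extends to residual ranks as a sharp inequality. With a suitable joint regression fit and a bias correction, each covariate moves the normal scores correlation away from the oracle by less than the deletion of one and a half observations would, in the sense of (1.2).

The bound concerns single entries of $\mathbf R$ in fixed dimension. We have not treated other functions of $\mathbf R$, margins with infinite Fisher information, or convergence of moments.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

(i) Drop the index $k$, and put $\lambda=(f'/f)(F^\leftarrow)$. Then $\lambda\in L^2(0,1)$, $\int_0^1\lambda=0$, and $f(t)=\int_0^{F(t)}\lambda$ for every $t$. In particular, $f$ is bounded and uniformly continuous.

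It follows that $h(z)\varphi(z)=-\int_z^\infty\lambda(\Phi(u))\varphi(u)\,du$. Hence $h$ is locally absolutely continuous, and $zh-h'=-\lambda(\Phi)$.

Expand $-\lambda(\Phi)=\sum_{j\ge0}\sqrt{j+1}\,a_jP_{j+1}$. Since $(P_j\varphi)'=-\sqrt{j+1}\,P_{j+1}\varphi$, termwise integration gives $h=\sum_ja_jP_j$. Therefore

$$\mathbb Eh^2+\mathbb Eh'^2=\sum_j(j+1)a_j^2=I(f),$$

and $zh=h'-\lambda(\Phi)$ is square integrable. Finally $h>0$ almost everywhere, because $f(E)>0$ almost surely.

(ii) On the open set where all $F_k\in(0,1)$, the maps $T_k=\Phi^{-1}(F_k)$ are $C^1$, with $T_k'=h_k(T_k)$. Also $\sqrt{f_k}\in H^1(\mathbb R)$. Differentiating the Gaussian copula density shows that on this set $\sqrt{f_{\mathbf E}}$ has the stated weak gradient, which is square integrable by (i).

Now multiply by $\prod_k\chi(T_k/m)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The partial derivatives of this factor are $O(h_k/m)$. So the products converge in $H^1(\mathbb R^p)$ as $m\to\infty$, which proves (ii).

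(iii) Suppose first that the $h_k$ are polynomials. For any polynomial $u$, Gaussian integration by parts gives

$$\mathbb E\{u(\mathbf Z)\ell_l\}=\mathbb E\{h_l\,\partial_lu(\mathbf Z)\}. \tag{A.1}$$

It also gives $\mathbb E\{u\cdot(Z_1-\rho Z_2)\}=\varepsilon\,\mathbb E\partial_1u$ for $u=u(Z_1,Z_2)$, and the same with the indices exchanged.

Taking $u=1$, $u=\ell_k$ and $u=g_k$ in (A.1) yields $\mathbb E\boldsymbol\ell$, $\mathbf J$ and $\mathbf H$. The second identity yields $\mathbb E\mathbf g$ and $\boldsymbol\Gamma$. By (i), both sides of each resulting formula are continuous in the norms $(\mathbb Eh_k^2+\mathbb Eh_k'^2)^{1/2}$. The formulas therefore extend to general $h_k$.

Since $\mathbf S$ is positive definite and $\mathbf M\succeq0$ has a positive diagonal, $\mathbf S\circ\mathbf M$ is positive definite by Schur's theorem. □

### A.2. Proof of Proposition 3.1

Put $U_i=F(E_i)$, $R_i=R_i(\mathbf 0)$ and $\sigma_i=K\|\mathbf x_i\|/\sqrt n$. Finite variance gives $\max_i\sigma_i=o_p(1)$.

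Call $v\in(0,1)$ *$C$-comparable* to $u$ if $v/u$ and $(1-v)/(1-u)$ both lie in $[1/C,C]$. By Mills' ratio,

$$\varphi(\Phi^{-1}(u))\asymp\bar u\{1+\Phi^{-1}(u)^2\}^{1/2}\asymp\bar u\log^{1/2}(1/\bar u).$$

So if $v$ and $v'$ are $C$-comparable to $u$, then, with a constant depending on $C$,

$$|\Phi^{-1}(v)-\Phi^{-1}(v')|\lesssim\frac{|v-v'|}{\bar u\{1+\Phi^{-1}(u)^2\}^{1/2}}. \tag{A.2}$$

Let $\mathcal A_C$ be the event that, for all $i$, the ratio $R_i/(n+1)$ is $C$-comparable to $U_i$ and $1+\|\mathbf x_i\|^2\le Cn\bar U_i$. The first requirement holds with probability tending to one as $C\to\infty$, uniformly in $n$, by the linear bounds for uniform order statistics [13, Section 10.4]. The second fails with probability at most $2(1+q)/C$, by a union bound. We may therefore work on $\mathcal A_C$ with $C$ fixed.

**Proof of (ii).** Given $U_i$, the variable $R_i-1$ is binomial. Hence

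$$\mathbb E\big[\{R_i/(n+1)-U_i\}^2\mid U_i\big]\le\bar U_i/n+n^{-2},$$

which is at most $(1+C)\bar U_i/n$ when $Cn\bar U_i\ge1$. By (A.2),

$$\mathbb E\Big[1_{\mathcal A_C}\sum_i\frac{e_i^2}{1+Z_i^2}\Big]\lesssim\int_0^{1/2}\frac{du}{u\log^2(1/u)}<\infty .$$

**Proof of (i).** *Step 1: pairs that can change order.* With $\lambda$ as in Section A.1, let

$$\Lambda(u)=\int_0^{u\wedge1}\{|\lambda(v)|+|\lambda(1-v)|\}\,dv.$$

Then $f(t)\le\Lambda(\overline{F(t)})$. Cauchy–Schwarz gives $\Lambda(u)=o(\sqrt u)$ as $u\downarrow0$. Hardy's inequality gives $\int_0^\infty\Lambda(u)^2u^{-2}du<\infty$.

On $\mathcal A_C$ we have $\sigma_i\le K(C\bar U_i)^{1/2}$. Using this for small $\bar U_i$, and $\max_i\sigma_i=o_p(1)$ for the others, we get $\max_i\sigma_i\Lambda(2\bar U_i)/\bar U_i=o_p(1)$.

Moreover $f(t)\le\Lambda(2\bar U_i)$ as long as $|F(t)-U_i|\le\bar U_i$. So, outside an event of vanishing probability,

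$$|F(E_i\pm\sigma_i)-U_i|\le\bar U_i/4\quad\text{for all }i.$$

Suppose the order of $i$ and $j$ at some $\|\mathbf b\|\le K$ differs from their order at $\mathbf 0$. Then $|E_i-E_j|\le\sigma_i+\sigma_j$, so $|U_i-U_j|\le(\bar U_i+\bar U_j)/4$. This implies $|U_i-U_j|\le\frac23\bar U_i$, and hence $f\le\Lambda(2\bar U_i)$ between $E_i$ and $E_j$. Thus $j$ belongs to

$$\mathcal N_i=\{j\ne i:\ |U_i-U_j|\le(\sigma_i+\sigma_j)\Lambda(2\bar U_i)\}.$$

Writing $\nu_i=|\mathcal N_i|$, we conclude that $|R_i(\mathbf b)-R_i|\le\nu_i$.

*Step 2: counting these pairs.* Given $(U_i,\mathbf x_i)$, the count $\nu_i$ is binomial with mean at most $2n(\sigma_i+\mathbb E\sigma_1)\Lambda(2\bar U_i)$. Since $\mathbf x_i$ is independent of $U_i$,

$$\mathbb E\sum_{\bar U_i\le\delta}\frac{\nu_i^2}{(1+n\bar U_i)^2}\lesssim\int_0^\delta\frac{\Lambda(2u)^2}{u^2}\,du+\int_0^\delta\frac{n^{3/2}\Lambda(2u)}{(1+nu)^2}\,du .$$

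The last integral is at most $\frac\pi2\sup_{u\le\delta}\Lambda(2u)/\sqrt u$. The right side is therefore bounded for $\delta=1/2$, and it tends to zero as $\delta\downarrow0$, uniformly in $n$.

Put $\theta_i=\nu_i/(n\bar U_i)$. On $\mathcal A_C$ we have $1+n\bar U_i\le(1+C)n\bar U_i$. It follows that $\sum_i\theta_i^2=O_p(1)$ and that, for every $\eta>0$,

$$\lim_{\delta\downarrow0}\limsup_n\mathbb P\Big(\sum_{\bar U_i\le\delta}\theta_i^2>\eta\Big)=0. \tag{A.3}$$

*Step 3: central ranks.* Up to $1/n$, the ratio $R_i(\mathbf b)/n$ lies between the empirical measures of the open and closed versions of the half-space

$$\{(E,\mathbf x):\ E-n^{-1/2}\mathbf b^\top\mathbf x\le E_i-n^{-1/2}\mathbf b^\top\mathbf x_i\}.$$

Its symmetric difference with $\{E\le E_i\}$ has probability at most $\|f\|_\infty(\sigma_i+\mathbb E\sigma_1)$, which is $o_p(1)$ uniformly in $i$. Half-spaces form a Donsker class. So the centred empirical measures of the two sets differ by $o_p(n^{-1/2})$, uniformly in $i$ and $\|\mathbf b\|\le K$.

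Next expand the probabilities of the two sets, using $\mathbb E\mathbf x=\mathbf 0$ and the boundedness and uniform continuity of $f$. This gives, with the same uniformity,

$$\frac{R_i(\mathbf b)-R_i}n=-n^{-1/2}f(E_i)\,\mathbf b^\top\mathbf x_i+o_p(n^{-1/2})(1+\|\mathbf x_i\|). \tag{A.4}$$

Fix $\delta>0$, and recall that $h(Z_i)=f(E_i)/\varphi(Z_i)$. The mean value theorem for $\Phi^{-1}$ and the Glivenko–Cantelli theorem give $\xi_i^*=o_p(n^{-1/2})(1+\|\mathbf x_i\|)$, uniformly over $\bar U_i>\delta$. These indices contribute $o_p(1)$ to the sum in (i).

*Step 4: extreme ranks.* Apply (A.3) to the indices with small $\bar U_i$, and (A.4) to the others. On $\mathcal A_C$, outside an event of vanishing probability, every $R_i(\mathbf b)/(n+1)$ is then $2C$-comparable to $U_i$. By (A.2), for all $i$ and all $\|\mathbf b\|,\|\mathbf b'\|\le K$,

$$|z_i(\mathbf b)-z_i(\mathbf b')|\lesssim\frac{|R_i(\mathbf b)-R_i(\mathbf b')|}{n\bar U_i(1+Z_i^2)^{1/2}}. \tag{A.5}$$

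Consequently,

$$\sum_{\bar U_i\le\delta}(1+Z_i^2)\xi_i^{*2}\lesssim\sum_{\bar U_i\le\delta}\theta_i^2+\frac1n\sum_{\bar U_i\le\delta}(1+Z_i^2)h(Z_i)^2\|\mathbf x_i\|^2 .$$

Both terms are small in probability for small $\delta$, by (A.3) and Lemma 2.1(i). This proves (i).

**Proof of (iii).** Let $\iota_{ij}(\mathbf b)$ be the indicator that $j$ precedes $i$ at $\mathbf b$. Step 1, (A.5) and Cauchy–Schwarz give

$$\|\mathbf z(\mathbf b)-\mathbf z(\mathbf b')\|^2\lesssim\sum_i\sum_{j\in\mathcal N_i}\frac{\nu_i}{(n\bar U_i)^2}\{\iota_{ij}(\mathbf b)-\iota_{ij}(\mathbf b')\}^2 .$$

The right side is a squared $L^2$ distance for a measure on pairs with total mass $\sum_i\theta_i^2=O_p(1)$. Each $\iota_{ij}(\mathbf b)$ is determined by the sign of an affine function of $\mathbf b$. So the sets $\{(i,j):\iota_{ij}(\mathbf b)=1\}$ form a VC class whose dimension is bounded in terms of $q$.

The linear part of $\boldsymbol\xi(\mathbf b)$ lies in a $q$-dimensional ball of radius $O_p(1)$. By [15, Theorem 2.6.4], the set $\{\boldsymbol\xi(\mathbf b):\|\mathbf b\|\le K\}$ therefore has covering numbers at radius $\eta$ bounded by $(2+A_n/\eta)^{v}$. Here $A_n=O_p(1)$, and $v$ depends only on $q$.

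This set contains $\mathbf 0$ and has radius $o_p(1)$ by (i). Dudley's entropy bound [15, Corollary 2.2.8], applied conditionally on $(E_i,\mathbf x_i)_{i\le n}$, proves (iii). □

### A.3. Proof of Proposition 3.4

Let $\Psi_n=\sum_{i\le n}\psi(z_{i1},z_{i2})$, computed from the oracle scores. Then $n(r_n-\rho)=\phi_n\Psi_n$, and $\Psi_n=O_p(\sqrt n)$ by [9].

Delete observation $n$, and let $w_{ik}$ be the resulting change in $z_{ik}$ for $i<n$. Suppose $R_{nk}/(n+1)\in[\delta,1-\delta]$, which has probability close to one for small $\delta$. Then each normalized rank $u=R_{ik}/(n+1)$ changes by at most $\bar u/(\delta n)$. By (A.2), $\max_i|w_{ik}|=O_p(n^{-1})$.

Since $\psi$ is quadratic,

$$\Psi_{n-1}-\Psi_n=-\psi(z_{n1},z_{n2})+\sum_{i<n}\{w_{i1}(z_{i2}-\rho z_{i1})+w_{i2}(z_{i1}-\rho z_{i2})+\psi(w_{i1},w_{i2})\}.$$

The $w_{i1}$ depend only on the first coordinate, so $\sum_iw_{i1}(Z_{i2}-\rho Z_{i1})=O_p(n^{-1/2})$. By Cauchy–Schwarz and Proposition 3.1(ii), $\sum_i|w_{i1}e_{il}|=O_p(n^{-1/2})$ as well. The terms in $w_{i2}$ are symmetric, and the quadratic terms sum to $O_p(n^{-1})$.

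Hence $\Psi_{n-1}-\Psi_n=-\psi(\mathbf Z_n)+o_p(1)$. Since $\phi_n=1+O(n^{-1}\log n)$ and $r_{n-1}\to\rho$ in probability, we obtain $n(r_{n-1}-r_n)=-\psi(\mathbf Z_n)+o_p(1)$. Summing over $m$ successive deletions finishes the proof. □

### A.4. Proof of Theorem 4.1

By Lemma 2.1(ii), translations of $\sqrt{f_{\mathbf E}}$ are differentiable in $L^2$. Since $\mathbb E\|\mathbf x\|^2<\infty$, dominated convergence shows that the model indexed by $\mathbf b$ is differentiable in quadratic mean. By [14, Theorem 7.2], for $\mathbf b_n\to\mathbf b$,

$$\log\frac{d\mathrm P_{n,\mathbf b_n}}{d\mathrm P_{n,\mathbf 0}}=\operatorname{tr}(\mathbf b^\top\mathbf L_n)-\tfrac12\operatorname{tr}(\mathbf b\mathbf J\mathbf b^\top)+o_p(1). \tag{A.6}$$

Let $\mathcal L(\mathbf b)$ be the exponential of the leading terms in (A.6), with $\mathbf L$ in place of $\mathbf L_n$. Let $Q$ be $Q_n$ with $\mathbf G$ in place of $\mathbf G_n$. Let $\Pi$ give the entries of $\mathbf b$ independent $\mathcal N(0,\tau^2)$ laws.

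Fix $K$, and put $v_n=n\{t_n-r_n(\mathbf 0)\}$. Choose a subsequence that realizes the lower limit in (4.2) and along which $(v_n,\mathbf G_n,\mathbf L_n)$ converges in law under $\mathrm P_{n,\mathbf 0}$. Here $v_n$ is regarded as an element of the compact space $[-\infty,\infty]$.

Bound the supremum in (4.2) below by the $\Pi$-integral over $\|\mathbf b\|\le K$. Theorem 3.2, Le Cam's third lemma [14, Theorem 6.6] and Fatou's lemma show that the lower limit is at least

$$\mathbb E\min_{v\in[-\infty,\infty]}\int_{\|\mathbf b\|\le K}\min\big[K,\{v-Q(\mathbf b)\}^2\big]\,\mathcal L(\mathbf b)\,d\Pi(\mathbf b).$$

The integrals are continuous in $v$ on a compact space and increase with $K$. Their minima therefore increase to the minimum of their limit. So the left side of (4.2) is at least

$$\mathbb E\big[m(\mathbf L)\operatorname{var}_{\rm post}Q(\mathbf b)\big],\qquad m(\mathbf L)=\int\mathcal L\,d\Pi,$$

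where the posterior law of $\mathbf b$ is proportional to $\mathcal L\,d\Pi$.

Put $\mathbf J_\tau=\mathbf J+\tau^{-2}\mathbf I$. The posterior is Gaussian with mean $\mathbf L\mathbf J_\tau^{-1}$, and its rows are independent with covariance $\mathbf J_\tau^{-1}$. Hence

$$\operatorname{var}_{\rm post}Q=\operatorname{tr}(\mathbf T\mathbf J_\tau^{-1}\mathbf T^\top)+\tfrac q2\operatorname{tr}\{(\mathbf H\mathbf J_\tau^{-1})^2\},\qquad \mathbf T=\mathbf G^\perp+\mathbf L(\mathbf J^{-1}-\mathbf J_\tau^{-1})\mathbf H .$$

We have $\mathbb Em(\mathbf L)=1$, and $\mathbf G^\perp$ is centred and independent of $\mathbf L$. The bound is therefore at least

$$q\operatorname{tr}\{(\boldsymbol\Gamma-\mathbf H\mathbf J^{-1}\mathbf H)\mathbf J_\tau^{-1}\}+\tfrac q2\operatorname{tr}\{(\mathbf H\mathbf J_\tau^{-1})^2\}.$$

This tends to $qc\varepsilon^2$ as $\tau\to\infty$. □

### A.5. Proof of Theorem 4.2

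We first work under $\mathrm P_{n,\mathbf 0}$, and regard $\boldsymbol\ell$ as a function of $\mathbf E$.

*Step 1: the estimated score.* By Lemma 2.1(ii), $\mathbb E\partial_ls_k(\mathbf E)=\mathbb Es_k\ell_l$ for every $\mathbf s\in C_c^\infty$. Thus

$$\mathbb E(\|\mathbf s\|^2-2\operatorname{div}\mathbf s)=\mathbb E\|\mathbf s-\boldsymbol\ell\|^2-\mathbb E\|\boldsymbol\ell\|^2 .$$

Uniformly over $\mathcal S_n$, the empirical criterion differs from this expectation by $O_p(n_0^{-1/2}\log^3n)$. The sampling error is controlled by Chebyshev's inequality and a union bound. The error from using residuals is controlled by the $C^2$ bound.

Every $\mathbf s_j$ eventually belongs to $\mathcal S_n$, and the sequence is dense in $L^2(f_{\mathbf E})$. Hence

$$\int\|\widehat{\mathbf s}-\boldsymbol\ell\|^2f_{\mathbf E}=o_p(1). \tag{A.7}$$

The function $\widehat{\mathbf s}$ is independent of the observations with $i>n_0$. Together with the $C^2$ bound, this gives $\widehat{\mathbf J}\to\mathbf J$ in probability.

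*Step 2: the estimator of $\mathbf B$.* Expand $\widehat{\mathbf s}(\widetilde{\mathbf E}_i)$ around $\mathbf E_i$ in $\operatorname{ave}\{\mathbf X_i^\circ\widehat{\mathbf s}(\widetilde{\mathbf E}_i)^\top\}$. The second-order remainder is $O_p(n^{-1}\log^2n)$.

For the other terms, condition on the first $n_0$ observations and on all covariates. The coefficients of the linear term are $\operatorname{ave}\{X^\circ_{ia}X_{ib}\,\partial_l\widehat s_k(\mathbf E_i)\}$. Their conditional variances are $O_p(n^{-1}\log^4n)$, and their conditional means tend to $\Sigma_{ab}J_{kl}$ by (A.7).

Since the $\mathbf X_i^\circ$ sum to zero, the matrix

$$\sqrt n\operatorname{ave}\{\mathbf X_i^\circ\widehat{\mathbf s}(\mathbf E_i)^\top-(\mathbf X_i-\mathbb E\mathbf X)\boldsymbol\ell_i^\top\}$$

has conditional mean zero. Its conditional second moment is $o_p(1)$, by (A.7) and because $\operatorname{ave}\|\mathbf X_i^\circ-(\mathbf X_i-\mathbb E\mathbf X)\|^2=o_p(1)$. Altogether,

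$$\sqrt n\operatorname{ave}\{\mathbf X_i^\circ\widehat{\mathbf s}(\widetilde{\mathbf E}_i)^\top\}=\boldsymbol\Sigma^{1/2}\mathbf L_n-\sqrt n\,\boldsymbol\Sigma(\widetilde{\mathbf B}-\mathbf B)\mathbf J+o_p(1).$$

Therefore $\mathbf D_n=\mathbf L_n\mathbf J^{-1}+o_p(1)$.

*Step 3: the limit law.* Proposition 3.1(i), used as in (3.2), gives $\widehat M_{kl}\to M_{kl}$ and hence $\widehat{\mathbf H}\to\mathbf H$ in probability. Put $\mathbf G_n^\perp=\mathbf G_n-\mathbf L_n\mathbf J^{-1}\mathbf H$ and $\mathbf D_n'=\mathbf L_n\mathbf J^{-1}-\mathbf b_n$. Applying (3.1) at $\mathbf D_n$ and at $\mathbf b_n$ gives

$$n\{r_n^*-r_n(\mathbf b_n)\}=-\operatorname{tr}(\mathbf D_n'^\top\mathbf G_n^\perp)-\tfrac12\operatorname{tr}(\mathbf D_n'\mathbf H\mathbf D_n'^\top)+\tfrac q2\operatorname{tr}(\mathbf H\mathbf J^{-1})+o_p(1).$$

Passing to subsequences, we may assume that $\mathbf b_n$ converges. By (A.6) and contiguity, the last expansion also holds under $\mathrm P_{n,\mathbf b_n}$. Under that law, the third lemma gives $(\mathbf G_n^\perp,\mathbf D_n')\rightsquigarrow(\mathbf G^\perp,\mathbf D)$, which proves the stated convergence.

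The two random terms in the limit are uncorrelated. Their variances are $q\operatorname{tr}\{(\boldsymbol\Gamma-\mathbf H\mathbf J^{-1}\mathbf H)\mathbf J^{-1}\}$ and $\frac q2\operatorname{tr}\{(\mathbf H\mathbf J^{-1})^2\}$, which sum to $qc\varepsilon^2$. The loss in (4.2) is bounded and continuous, and the convergence holds along every bounded sequence $\mathbf b_n$. Equality in (4.2) follows on letting $K\to\infty$. □
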